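# Optimal Dynamic Pricing on Irregular Networks that Satisfy a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist commits to $T$ prices, and $n$ forward-looking buyers, divided into blocks, benefit from earlier purchases through a nonnegative matrix $E$. Makhdoumi, Malekian and Ozdaglar (2017) derive a linear optimal price sequence as $n\to\infty$, for a selected equilibrium and under conditions on $E$ and on the valuations. We observe that their condition on $E$ forces all blocks to have the same weighted in-degree.

We solve the problem for every continuous valuation distribution on $[0,1]$, all block sizes, and every $E$ that satisfies a strict maximum principle. This open class contains weakly tied blocks, nested communities, and blocks on a line with convexly decaying influence. Our prices are asymptotically optimal in every Bayes–Nash equilibrium of the finite game, with error $O(n^{-1/2})$ when the valuation density is bounded. If the transpose of $E$ also satisfies the principle, the optimal prices are convex in time, and the worst-case fraction of the optimum earned by the best linear sequence is exactly $2/T$. The earlier formula is the case in which all blocks sell out together. Under the earlier hypothesis alone, computing the revenue of the seller's best equilibrium in the limit market is NP-hard.

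## 1 Introduction

Many products improve as they are used, so a buyer who waits obtains a better product. A seller can charge for this improvement by raising the price over time. When some communities gain more than others from earlier sales, the same price increase holds them back to different degrees, and they run out of willing buyers at different dates. The seller has to plan for these dates.

Makhdoumi, Malekian and Ozdaglar (2017), henceforth MMO, study this problem in a block model with network matrix $E$. Let $D(p)$ be the probability that a valuation exceeds $p$, and let $\Psi(E)=1/(\mathbf 1^\top E^{-1}\mathbf 1)$. Their main theorem (Theorem 2 there) gives a linear price sequence whose limiting revenue per buyer is

$$pD(p)+\frac{T-1}{2T}\,\Psi(E)\,D(p)^2, \tag{1.1}$$

where the first price $p$ solves a first-order condition. The theorem requires a monotone virtual valuation, adjusted for the network, and it selects the equilibrium in which every block is indifferent in every period. It also imposes inequalities on $E$. We show that these hold only for *regular* networks, in which all blocks have the same weighted in-degree. With two or more blocks, such networks have measure zero.

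In this paper we find the optimal prices when blocks sell out at different dates. Our assumption on the network is a strict maximum principle: the blocks that gain most from any batch of purchases are among those that made the purchases. The valuation distribution need only be continuous. We obtain three results.

First, we replace the coefficient $\frac{T-1}{2T}\Psi(E)$ in (1.1) by a coefficient $\Gamma_T$. It is read off a piecewise linear curve, which is built by solving at most one linear system per block. The curve also determines the shape of the optimal price sequence. The valuations determine only its starting point and scale.

Second, we dispense with equilibrium selection. For every price sequence, all Bayes–Nash equilibria of the $n$-buyer game have nearly the same revenue, with an error bound that is uniform in the prices.

Third, suppose that $E^\top$ also satisfies the principle, as it does when $E$ is symmetric. Then the optimal sequence is convex, and it steepens exactly when a block sells out. The best linear sequence earns at least $2/T$ of the optimal limiting revenue, and this fraction cannot be improved.

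Our formula also covers all the networks of MMO under their equilibrium selection, and there it reduces to (1.1). We do not solve the problem for every nonnegative matrix. Section 7 gives two obstacles to doing so.

### 1.1 Related Literature

#### 1.1.1 Pricing with Network Externalities

Candogan, Bimpikis and Ozdaglar (2012) and Bloch and Quérou (2013) study static pricing on networks. The former also connect a two-price problem to maximum cut, the problem used in our hardness proof. Our model and the quantity $\Psi$ come from MMO.

The other closely related work is AhmadiPourAnari et al. (2013), who study a continuum of strategic buyers with externalities from past purchases. They analyze existence and uniqueness of equilibria. They also give approximation schemes for a single buyer type, and for types that share a base value but differ in their sensitivity to earlier sales. The view of revenue as an area covered by rectangles, which reappears in our definition of $\Gamma_T$, is theirs. Our setting has private base values, a full matrix of influences, and finitely many buyers.

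#### 1.1.2 Maximum Principles and Complementarity

Our assumption is a strict, finite form of the maximum principle of potential theory (Frostman 1935; Choquet and Deny 1956). The examples in Lemma 2 are of kinds familiar in that theory; for ultrametric matrices see Martínez, Michon and San Martín (1994). The path in Section 4 is a monotone parametric pivoting path of the type studied by Pang and Chandrasekaran (1985). The last step of our convergence proof is the error bound of Mathias and Pang (1990). We claim no novelty for these matrix tools. Our contribution is the equilibrium analysis that makes them applicable and the pricing results that follow.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$. Inequalities and minima of vectors are entrywise, and $\|\cdot\|$ is the infinity norm. The support of $\mathbf x\ge\mathbf 0$ is $\{h:x_h>0\}$. For nonempty $S\subseteq[m]$, $E_S$ is the principal submatrix on $S$. When it is invertible, $\mathbf w^S\in\mathbb R^m$ equals $E_S^{-1}\mathbf 1$ on $S$ and zero elsewhere. Thus $\Psi(E_S)=1/(\mathbf 1^\top\mathbf w^S)$.

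### 1.3 Outline

Sections 2 and 3 present the model and the assumption on the network. Section 4 determines the buyers' behavior, and Section 5 contains the main theorem. Section 6 compares the solution with linear pricing, Section 7 treats networks outside our class, and Section 8 concludes. Proofs not given in the text are in the Appendix.

## 2 Model Description

There are $n$ buyers in $m$ blocks. Block $h$ has $\alpha_hn$ buyers, rounded up or down, where $\alpha_h>0$ and $\sum_h\alpha_h=1$. Valuations $v_i$ are private and independent, with a continuous distribution function $F$ supported in $[0,1]$. We put $D=1-F$ on $\mathbb R$. Let $\omega$ be a concave nondecreasing modulus of continuity of $F$, with $\omega(s)\to0$ as $s\to0$. The network matrix is $E\in\mathbb R_+^{m\times m}$, and $e$ is its largest entry.

The seller commits to prices $\mathbf p=(p_1,\dots,p_T)\ge\mathbf 0$, where $T\ge2$. We number periods chronologically, whereas MMO count backward. In each period the remaining buyers observe who has bought and when. They then decide simultaneously whether to buy.

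Let $x_{t,h}$ be the number of purchases by block $h$ in period $t$, divided by $n$. Set

$$\mathbf X_t=\sum_{s<t}\mathbf x_s,\qquad \mathbf c_t=p_t\mathbf 1-E\mathbf X_t .$$

We call $c_{t,h}$ the *net price* of block $h$. A buyer $i$ in that block receives $v_i-c_{t,h}$ if she buys in period $t$, and zero if she never buys. The *normalized revenue* is $\mathbb E\sum_tp_t\mathbf 1^\top\mathbf x_t$.

An *equilibrium* is any Bayes–Nash equilibrium of the buyers' game. It may be mixed, asymmetric and history dependent, so every perfect Bayesian equilibrium is included. Equilibria exist because types are independent and each buyer has finitely many plans of action (Milgrom and Weber 1985).

We also use the *limit market*, in which block $h$ is a continuum of mass $\alpha_h$. Its equilibria are the deterministic sales $\mathbf x_1,\dots,\mathbf x_T\ge\mathbf 0$ for which the cutoffs $\theta_h=\min_tc_{t,h}$ satisfy

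$$X_{T+1,h}=\alpha_hD(\theta_h),\qquad x_{t,h}>0\ \Rightarrow\ c_{t,h}=\theta_h. \tag{2.1}$$

## 3 Preliminary Characterizations

Let $A=\operatorname{diag}(\boldsymbol\alpha)$. Assumption 1 of MMO requires that $E$ be invertible, that $F$ have a density $f$ for which $v-D(v)/f(v)-\Psi(E)F(v)$ is nondecreasing, and that

$$\mathbf 0\le(EA)^{-1}\mathbf 1\le(\mathbf 1^\top E^{-1}\mathbf 1)\mathbf 1. \tag{3.1}$$

Call the network *regular* if $E\boldsymbol\alpha$ is a multiple of $\mathbf 1$.

**Lemma 1.** *An invertible $E\ge0$ satisfies (3.1) if and only if the network is regular. In that case $E\boldsymbol\alpha=\Psi(E)\mathbf 1$.*

**Proof.** With $\mathbf w=E^{-1}\mathbf 1$, condition (3.1) reads $\mathbf 0\le\mathbf w\le(\mathbf 1^\top\mathbf w)\boldsymbol\alpha$. The last two vectors have the same sum, so they are equal. Conversely, $E\boldsymbol\alpha=\lambda\mathbf 1$ gives $\lambda>0$ and $\mathbf w=\boldsymbol\alpha/\lambda$. ∎

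In particular, with equal block sizes, a weakly tied network $I+\delta C$ with $\delta>0$ satisfies (3.1) only if $C$ has equal row sums. This restriction is missing from Lemma 2 of MMO. The proof of their theorem uses only the weaker condition $\mathbf 0\le\frac{T-1}{T}\Psi(E)\mathbf w\le\boldsymbol\alpha$, but every irregular network violates that condition for large $T$. We use the following assumption instead.

**Assumption 1 (Strict Maximum Principle).** $E\ne0$, and for every nonzero $\mathbf x\ge\mathbf 0$, each coordinate at which $E\mathbf x$ is largest belongs to the support of $\mathbf x$.

This does not involve $\boldsymbol\alpha$, $F$ or $T$. Taking $\mathbf x$ to be a coordinate vector shows that the diagonal of $E$ is positive.

**Lemma 2.** *The matrices satisfying Assumption 1 form a relatively open subset of $\mathbb R_+^{m\times m}$, which is preserved by adding $\mathbf 1\mathbf u^\top$ for any $\mathbf u\ge\mathbf 0$. A nonnegative matrix with positive diagonal belongs to this set in each of the following cases.*

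*(a) Weak ties: $\sum_{k\ne h}E_{hk}/E_{kk}<1$ for all $h$. This includes $I+\delta C$ with $\delta C\ge0$ and $\|\delta C\|<1$.*

*(b) Nested communities: $E$ is symmetric, $E_{kk}>E_{hk}$ for $h\ne k$, and $E_{kl}\ge\min\{E_{kh},E_{hl}\}$ for all $h,k,l$.*

*(c) Blocks on a line: $E_{hk}=\varphi(|y_h-y_k|)$ for distinct reals $y_h$ and a positive, strictly decreasing, strictly convex $\varphi$.*

The assumption has the following consequences for groups of blocks.

**Lemma 3.** *Under Assumption 1, every nonempty $S$ satisfies $\det E_S>0$, $w^S_h>0$ for $h\in S$, and $(E\mathbf w^S)_h<1$ for $h\notin S$. If $E^\top$ also satisfies Assumption 1, then $\Psi(E_{S'})>\Psi(E_S)$ whenever $\emptyset\ne S'\subsetneq S$.*

## 4 The Sell-Out Path and Buyers' Equilibrium

Suppose that the blocks in $S$ still have willing buyers. To keep them indifferent while the price rises by one unit, sales must grow by $\mathbf w^S$. When a block runs out of willing buyers, it leaves $S$.

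**Definition 1 (Sell-Out Path).** Start with $\zeta_0=0$, $\mathbf Y(0)=\mathbf 0$ and $S_1=[m]$. In stage $k$, set

$$\mathbf Y(z)=\mathbf Y(\zeta_{k-1})+(z-\zeta_{k-1})\,\mathbf w^{S_k},\qquad \zeta_{k-1}\le z\le\zeta_k,$$

where $\zeta_k$ is the first point at which $Y_h=\alpha_h$ for some $h\in S_k$. Let $S_{k+1}=\{h:Y_h(\zeta_k)<\alpha_h\}$. Stop after the stage $K$ at which this set is empty, and put $\mathbf Y(z)=\boldsymbol\alpha$ for $z\ge\zeta_K$.

The market $(E,\boldsymbol\alpha)$ is *admissible* if, at every stage, $E_{S_k}$ is invertible, $\mathbf w^{S_k}\ge\mathbf 0$ and $E\mathbf w^{S_k}\le\mathbf 1$. Its *residual curve* is $G(z)=1-\mathbf 1^\top\mathbf Y(z)$.

By Lemma 3, Assumption 1 implies admissibility for every $\boldsymbol\alpha$. By Lemma 1, every market covered by MMO is admissible, with $K=1$.

In an admissible market $K\le m$. The curve $G$ falls from $1$ to $0$ on $[0,\zeta_K]$, with slope $-1/\Psi(E_{S_k})$ in stage $k$. The coordinate $(E\mathbf Y)_h$ grows at rate one until block $h$ sells out, and at rate at most one afterward. Hence $\zeta_K\le e$ and

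$$\min\{\boldsymbol\alpha-\mathbf Y(z),\ z\mathbf 1-E\mathbf Y(z)\}=\mathbf 0\qquad(z\ge0). \tag{4.1}$$

For nondecreasing prices, let $Q=D(p_1)$ and define

$$\mathbf X^\infty_t=Q\,\mathbf Y\!\left(\frac{p_t-p_1}{Q}\right)\quad(t\le T),\qquad \mathbf X_{T+1}^\infty=Q\boldsymbol\alpha. \tag{4.2}$$

By (4.1), every net price is at least $p_1$, with equality whenever the block buys. So (4.2) is an equilibrium of the limit market in which all cutoffs equal $p_1$. When no block sells out before period $T$, it is the equilibrium selected by MMO. Summation by parts gives its revenue:

$$\mathcal R(\mathbf p)=p_1Q+Q\sum_{t=2}^T(p_t-p_{t-1})\,G\!\left(\frac{p_t-p_1}{Q}\right). \tag{4.3}$$

If $Q=0$, both (4.2) and (4.3) are read as zero. Nobody buys in a period that is followed by a cheaper one. For arbitrary prices we therefore define $\mathcal R(\mathbf p)=\mathcal R(\hat{\mathbf p})$, where $\hat p_t=\min_{s\ge t}p_s$.

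Under the maximum principle, this one formula describes all equilibria of the finite game.

**Theorem 1.** *Suppose Assumption 1 holds. There is a constant $L$, depending only on $E$ and $T$, such that for every $n$, every price sequence $\mathbf p$ and every equilibrium, the normalized revenue differs from $\mathcal R(\mathbf p)$ by at most*

$$\varepsilon_n=L\left(n^{-1/2}+\omega(n^{-1/2})\right).$$

*Thus $\varepsilon_n\to0$, and $\varepsilon_n=O(n^{-1/2})$ if $F$ has a bounded density.*

Purchases are public, so one buyer's deviation could change how all the others behave. The proof uses only deviations whose payoffs can be bounded regardless of that reaction. The maximum principle then extends the incentive constraints of the blocks that buy in a period to the blocks that do not.

## 5 Optimal Price Sequence

For an admissible market, define

$$J(\mathbf z)=\sum_{t=2}^T(z_t-z_{t-1})G(z_t),\qquad \Gamma_T=\max_{0=z_1\le z_2\le\dots\le z_T}J(\mathbf z). \tag{5.1}$$

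The maximum is attained, because truncating each $z_t$ at $\zeta_K$ leaves $J$ unchanged. It is the largest area under $G$ that a staircase with $T-1$ steps can cover, and it does not depend on $F$.

**Theorem 2.** *Let $F$ be any continuous distribution on $[0,1]$, and let the market be admissible. Let $\mathbf z^*$ attain $\Gamma_T$, and let $p^*$ attain*

$$R^*=\max_{0\le p\le1}\left\{pD(p)+\Gamma_TD(p)^2\right\}. \tag{5.2}$$

*Define*

$$p_t^*=p^*+D(p^*)\,z_t^*,\qquad t=1,\dots,T. \tag{5.3}$$

*(a) The maximum of $\mathcal R$ is $R^*$. Its nondecreasing maximizers are exactly the sequences (5.3).*

*(b) Suppose $E$ satisfies Assumption 1. With $n$ buyers, $\mathbf p^*$ has normalized revenue at least $R^*-\varepsilon_n$ in every equilibrium. No price sequence has normalized revenue above $R^*+\varepsilon_n$ in any equilibrium.*

*(c) Suppose $E$ and $E^\top$ satisfy Assumption 1, and put $z^*_{T+1}=\zeta_K$. Then $z_1^*<\dots<z_{T+1}^*$, the curve $G$ is differentiable at $z_2^*,\dots,z_T^*$, and*

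$$G(z_t^*)-G(z_{t+1}^*)=-G'(z_t^*)\,(z_t^*-z_{t-1}^*),\qquad 2\le t\le T. \tag{5.4}$$

*Total sales per period in (4.2) are nonincreasing. For $2\le t<T$,*

$$p^*_{t+1}-p^*_t\ \ge\ p^*_t-p^*_{t-1}.$$

*The inequality is strict exactly when a block sells out in period $t$, that is, when some $\zeta_k$ lies in $(z_t^*,z_{t+1}^*)$.*

**Proof.** (a) It suffices to consider nondecreasing prices. Continuity of $F$ gives $R^*>0$, so we may assume $Q=D(p_1)>0$. Substituting $z_t=(p_t-p_1)/Q$ in (4.3) gives

$$\mathcal R(\mathbf p)=p_1D(p_1)+D(p_1)^2J(\mathbf z). \tag{5.5}$$

For each $p_1$, the vector $\mathbf z$ ranges over the whole feasible set of (5.1). Maximize first over $\mathbf z$ and then over $p_1$.

(b) This follows from (a) and Theorem 1, whose bound is uniform in the prices and in the equilibrium.

(c) We drop the stars. Let $Z$ be a random variable with $\mathbb P(Z>z)=G(z)$. It has a positive density on $(0,\zeta_K)$, and

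$$J(\mathbf z)=\mathbb E\max\{z_t:\ t\le T,\ z_t\le Z\}. \tag{5.6}$$

A repeated point, or a point at or above $\zeta_K$, contributes nothing to (5.6). Replacing it by a new point of $(0,\zeta_K)$ strictly increases the expectation. Hence $z_1<\dots<z_{T+1}$.

By Lemma 3, $G$ is convex and its slope strictly increases at each of $\zeta_1,\dots,\zeta_K$. The one-sided derivatives of $J$ in $z_t$ are

$$G(z_t)-G(z_{t+1})+(z_t-z_{t-1})G'_\pm(z_t).$$

At a maximum the left derivative is nonnegative and the right derivative is nonpositive. Since $G'_-\le G'_+$, both vanish. This proves differentiability and (5.4).

By convexity, the left side of (5.4) is at most $-G'(z_t)(z_{t+1}-z_t)$, with equality exactly when $G$ is affine on $[z_t,z_{t+1}]$. This proves the claim about price increments. Also by convexity, the right side of (5.4) is at most $G(z_{t-1})-G(z_t)$. Sales in period $t$ equal $Q\,(G(z_t)-G(z_{t+1}))$, so they are nonincreasing. ∎

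We note three consequences.

- **Regular networks.** For the markets of MMO, $G(z)=(1-z/\Psi)^+$ with $\Psi=\Psi(E)$. Put $z_{T+1}=\Psi$. For $z_T\le\Psi$,
$$J(\mathbf z)=\frac{1}{2\Psi}\Big(\Psi^2-\sum_{t=1}^T(z_{t+1}-z_t)^2\Big).$$
Equal steps are therefore optimal, and $\Gamma_T=\frac{T-1}{2T}\Psi$. This recovers their linear prices and (1.1), with no condition on virtual valuations. Their equation for the first price is the first-order condition of (5.2).

- **Uniform valuations.** If $\Gamma_T\le\frac12$, then $p^*=\frac{1-2\Gamma_T}{2-2\Gamma_T}$ and $R^*=\frac1{4(1-\Gamma_T)}$. Otherwise $p^*=0$ and $R^*=\Gamma_T$.

- **Computation.** By (5.6), rounding each $z_t$ down to a multiple of $\epsilon$ loses at most $\epsilon$. Dynamic programming on that grid takes $O(T(1+e/\epsilon)^2)$ operations once $G$ is tabulated. In case (c), the recursion (5.4) determines all of $\mathbf z^*$ from $z_2^*$.

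**Example 1.** Take uniform valuations, two equal blocks, $T=3$, and

$$E=\frac13\begin{pmatrix}2&1\\1&5\end{pmatrix}.$$

This symmetric matrix satisfies Lemma 2(a). We have $\Psi(E)=\frac35$, $\zeta_1=\frac38$, and $G(z)=\max\{1-\frac53z,\ \frac35(1-z),\ 0\}$. The system (5.4) is linear once we specify the side of $\zeta_1$ on which each of $z_2,z_3$ lies. Its only consistent solution is $\mathbf z^*=(0,\frac3{13},\frac8{13})$, which gives $\Gamma_3=\frac3{13}$.

The optimal prices are $(0.35,\,0.50,\,0.75)$, and $R^*=0.325$. Block 1 sells out in period 2, after which the price rises faster. Applying (1.1) to this irregular network would give $0.3125$.

## 6 Aggregate Network Effect

We next compare $\Gamma_T$ with $\Psi(E)$ and determine the cost of linear pricing. A price sequence is *linear* if its increments are equal.

**Proposition 1.**

*(a) In an admissible market, $0\le\int_0^\infty G(z)\,dz-\Gamma_T\le e/T$. If $E$ is also symmetric, the integral equals $\frac12\boldsymbol\alpha^\top E\boldsymbol\alpha$.*

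*(b) If $E$ and $E^\top$ satisfy Assumption 1, then $\Gamma_T\ge\frac{T-1}{2T}\Psi(E)$. The inequality is strict when $\frac{T-1}{T}\Psi(E)>\zeta_1$. If the network is irregular, this holds for all large $T$.*

*(c) If $E$ and $E^\top$ satisfy Assumption 1, some linear sequence has $\mathcal R(\mathbf p)\ge\frac2TR^*$. For every $T$ and $F$, the constant $2/T$ is best possible, even among markets with diagonal $E$.*

These statements have two implications.

- For a symmetric admissible market, $R^*$ converges as $T\to\infty$ to $\max_p\{pD(p)+\frac12\boldsymbol\alpha^\top E\boldsymbol\alpha\,D(p)^2\}$. Over a long horizon, such a network matters only through its total weight. The quantity $\Psi(E)$ describes the market only until the first block sells out.

- Linear prices perform worst when blocks sell out at very different price scales. One step size can then suit only one block, whereas the optimal sequence devotes a step to each.

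## 7 Networks without the Maximum Principle

Theorem 2 rests on all blocks having the cutoff $p_1$. Part (a) below shows that this property can fail as soon as the non-strict maximum principle does. Part (b) shows that regularity cannot take the place of Assumption 1 when all equilibria are considered.

**Proposition 2.** *Consider the limit market with $T=2$.*

*(a) Suppose there are a nonzero $\mathbf x\ge\mathbf 0$ and a block $j$ with $(E\mathbf x)_j>\max_{h:x_h>0}(E\mathbf x)_h$. Then, for some block sizes and some prices $p_1<p_2$, there is an equilibrium with $\theta_j<p_1$.*

*(b) It is NP-hard to compute the supremum of revenue over prices and equilibria to within $10^{-4}m^{-2}$. This holds even for uniform valuations, equal block sizes, and symmetric matrices that satisfy Assumption 1 of MMO.*

In the markets constructed for (b), the best equilibrium earns strictly more than (1.1). The equilibrium selection in MMO is therefore needed for their formula.

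## 8 Conclusion

Under a strict maximum principle, the large-market pricing problem separates into a staircase problem for the network and a one-variable problem for the valuations. The resulting prices are asymptotically optimal in every equilibrium of the finite game. When the transpose also satisfies the principle, prices rise at a constant rate between sell-outs and accelerate at each one.

Two questions remain open: whether the rate $n^{-1/2}$ improves for smooth distributions, and how well the optimum can be approximated on arbitrary nonnegative networks.

## Appendix

### Proof of Lemma 2

A nonzero matrix violates Assumption 1 exactly when there are a probability vector $\mathbf x$ and an index $h$ with $x_h=0$ and $(E\mathbf x)_h=\max_k(E\mathbf x)_k$. By compactness, the violating matrices form a closed set. Adding $\mathbf 1\mathbf u^\top$ shifts all coordinates of $E\mathbf x$ equally, so it preserves the assumption.

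Now fix a nonzero $\mathbf x\ge\mathbf 0$ with $x_h=0$.

(a) We have $(E\mathbf x)_h=\sum_{k\ne h}(E_{hk}/E_{kk})E_{kk}x_k<\max_kE_{kk}x_k\le\max_k(E\mathbf x)_k$.

(b) Choose $k$ in the support to maximize $E_{hk}$. For every $l$ in the support, $E_{kl}\ge\min\{E_{kh},E_{hl}\}=E_{hl}$, and the inequality is strict for $l=k$. Hence $(E\mathbf x)_k>(E\mathbf x)_h$.

(c) Consider $y\mapsto\sum_kx_k\varphi(|y-y_k|)$. It is strictly convex between consecutive locations in the support, and it strictly decreases away from their convex hull. Its maximum is therefore attained only at those locations. ∎

### Proof of Lemma 3

The symmetric two-player game with payoff matrix $-E_S$ has a symmetric equilibrium (Nash 1951). This is a probability vector $\mathbf x$ on $S$ whose support consists of minimizers of $(E\mathbf x)_h$ over $h\in S$.

By Assumption 1, the maximum $\lambda>0$ of $E\mathbf x$ over $[m]$ is attained on that support. Hence $(E\mathbf x)_h=\lambda$ throughout $S$. Applying the assumption again, $\mathbf x$ is positive on $S$, and $(E\mathbf x)_h<\lambda$ outside $S$. Thus $\mathbf w=\mathbf x/\lambda$ solves $E_S\mathbf w=\mathbf 1$ and satisfies the stated inequalities.

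We prove $\det E_S>0$ by induction on $|S|$; this also identifies $\mathbf w$ with $\mathbf w^S$. The case $|S|=1$ holds because the diagonal is positive. Otherwise take $h\in S$ and $S'=S\setminus\{h\}$, and let

$$\sigma=E_{hh}-E_{h,S'}E_{S'}^{-1}E_{S',h}.$$

Eliminating the coordinates in $S'$ from $E_S\mathbf w=\mathbf 1$ gives $\sigma w_h=1-(E\mathbf w^{S'})_h>0$. Hence $\det E_S=\sigma\det E_{S'}>0$.

Finally, suppose $E^\top$ satisfies Assumption 1. Then $\mathbf u=(E_S^\top)^{-1}\mathbf 1$ is positive. For any nonempty $S'\subsetneq S$,

$$\mathbf 1^\top\mathbf w^{S'}=\sum_{h\in S}u_h(E\mathbf w^{S'})_h<\sum_{h\in S}u_h=\mathbf 1^\top\mathbf w^S.\qquad∎$$

### Proof of Theorem 1

Fix the prices and an equilibrium. If $p_t>p_s$ for some $s>t$, then buying in period $s$ is strictly better than buying in period $t$, whatever the others do. Almost surely nobody buys in such a period $t$. Discard these periods and relabel the rest. The prices are now nondecreasing, and the value of (4.3) is the original $\mathcal R(\mathbf p)$. We still write $T$ for the number of periods, which has not increased and may now be one.

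Let the type $\tau_i$ consist of $v_i$ and buyer $i$'s private randomization. Let $H_t$ be the history before period $t$. There are finitely many histories, and we consider only those of positive probability. All statements below hold almost surely.

The event that a given history occurs is an intersection of events, each involving one type. Types therefore remain independent given $H_t$. Let $\pi_j(H_t)$ be the conditional probability that $j$ buys in period $t$. Given $H_t$ and $\tau_i$, the decisions of the buyers $j\ne i$ in that period are independent and have these same probabilities.

For $t<T$, put

$$\bar{\mathbf x}_t=\mathbb E[\mathbf x_t\mid H_t],\qquad \mathbf a_t=(p_{t+1}-p_t)\mathbf 1-E\bar{\mathbf x}_t .$$

Then

$$\mathbf c_t-p_1\mathbf 1=\sum_{s<t}\mathbf a_s-\sum_{s<t}E(\mathbf x_s-\bar{\mathbf x}_s). \tag{A.1}$$

**Step 1: $a_{t,h}\ge-e/n$ for every block $h$.**

Suppose first that $\bar x_{t,h}>0$. Then some buyer $i$ of block $h$ buys at $H_t$ with positive probability. She could instead wait and buy in period $t+1$. This does not affect the others' decisions in period $t$, and any further purchases can only help her. Her expected gain would be at least

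$$-(p_{t+1}-p_t)+(E\bar{\mathbf x}_t)_h-E_{hh}\pi_i(H_t)/n\ \ge\ -a_{t,h}-e/n.$$

The gain cannot be positive. Hence $(E\bar{\mathbf x}_t)_h\le p_{t+1}-p_t+e/n$ on the support of $\bar{\mathbf x}_t$. Assumption 1 extends this inequality to all blocks. If $\bar{\mathbf x}_t=\mathbf 0$, it follows from $p_{t+1}\ge p_t$.

**Step 2: Let $\rho=2Te/\sqrt n$. If $a_{t,h}>\rho$, then every remaining buyer $i$ of block $h$ with $v_i>c_{t,h}+\rho$ buys in period $t$.**

Suppose that such a buyer waits with positive probability. Condition on $H_t$ and on a type $\tau_i$ for which she does so. Write $g_{ij}=E_{hk}/n$ for $j$ in block $k$. For $t\le s<T$, let

$$\xi_s=\sum_{j\ne i}g_{ij}\big(\mathbf 1\{j\text{ buys in period }s\}-\pi_j(H_s)\big).$$

Given $H_s$ and $\tau_i$, this sum has mean zero and variance at most $e^2/(4n)$. Therefore $\mathbb E[\,|\xi_s|\mid H_t,\tau_i]\le e/(2\sqrt n)$.

In any period $s$ in which $i$ does not buy, $c_{s+1,h}-c_{s,h}\ge a_{s,h}-\xi_s$. By Step 1, whether she buys later or never, her equilibrium payoff is at most

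$$(v_i-c_{t,h}-a_{t,h})^++\frac{Te}{n}+\sum_{s=t}^{T-1}|\xi_s|.$$

Its conditional expectation is at most $(v_i-c_{t,h}-a_{t,h})^++\rho$. This is strictly less than $v_i-c_{t,h}$, her payoff from buying immediately, which is a contradiction.

**Step 3: Sales approximately satisfy (4.1).**

Let

$$\eta=T\rho+\sum_{s<T}\|E(\mathbf x_s-\bar{\mathbf x}_s)\|.$$

The same variance bound gives $\mathbb E\eta\le T\rho+Tme/(2\sqrt n)$.

Let $t_h$ be the first period $t<T$ with $a_{t,h}>\rho$, and let $t_h=T$ if there is none. By (A.1) and Step 1,

$$c_{t,h}\ge p_1-\eta\quad(t\le T),\qquad c_{t,h}\le p_1+\eta-\rho\quad(t\le t_h). \tag{A.2}$$

Nobody buys at a negative payoff, so no buyer with $v_i<p_1-\eta$ ever buys. Every buyer of block $h$ with $v_i>p_1+\eta$ has bought by the end of period $t_h$. This follows from Step 2 when $t_h<T$, and from optimality in the last period when $t_h=T$.

Define the sampling error

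$$\beta=\max_h\sup_y\left|\tfrac1n\#\{i\text{ in block }h:v_i>y\}-\alpha_hD(y)\right|.$$

Since $D$ is continuous, $\beta$ also bounds the error when $v_i>y$ is replaced by $v_i\ge y$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical distribution function of $k$ independent samples has uniform error above $s$ with probability at most $2\exp(-2ks^2)$. Integrating, and allowing for the rounding of block sizes, gives $\mathbb E\beta\le3m/\sqrt n$.

Put $r=\eta+\beta+\omega(\eta)$ and $Q=D(p_1)$. We have shown that

$$X_{t,h}\le Q\alpha_h+r\quad(t\le T+1),\qquad X_{t,h}\ge Q\alpha_h-r\quad(t>t_h). \tag{A.3}$$

In particular, $\|\mathbf X_{T+1}-\mathbf X^\infty_{T+1}\|\le r$.

Fix $t\le T$, and set

$$\mathbf u=Q\boldsymbol\alpha-\mathbf X_t,\qquad \mathbf s=(p_t-p_1)\mathbf 1-E\mathbf X_t,\qquad \mathbf b=\min\{\mathbf u,\mathbf s\}.$$

By (A.2) and (A.3), both $u_h$ and $s_h$ are at least $-r$. Moreover $s_h\le r$ if $t\le t_h$, and $u_h\le r$ if $t>t_h$. Hence $\|\mathbf b\|\le r$.

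**Step 4: Stability.**

Define $\mathbf u^\infty$ and $\mathbf s^\infty$ in the same way from $\mathbf X_t^\infty$. Then $\min\{\mathbf u^\infty,\mathbf s^\infty\}=\mathbf 0$, by (4.1) if $Q>0$ and directly if $Q=0$. Also $\min\{\mathbf u-\mathbf b,\mathbf s-\mathbf b\}=\mathbf 0$. Consequently

$$(u_h-b_h-u_h^\infty)(s_h-b_h-s_h^\infty)\le0\qquad\text{for all }h.$$

Let $\mathbf y=\mathbf u-\mathbf b-\mathbf u^\infty$. Since $\mathbf s-\mathbf s^\infty=E(\mathbf u-\mathbf u^\infty)$, the second factor is the $h$th coordinate of $E\mathbf y+(E-I)\mathbf b$. Thus

$$\max_hy_h(E\mathbf y)_h\le\|\mathbf y\|\,\|E-I\|\,r.$$

A matrix with positive principal minors satisfies $\max_hy_h(E\mathbf y)_h>0$ for all $\mathbf y\ne\mathbf 0$ (Fiedler and Pták 1962). By Lemma 3 and compactness, this maximum is at least $\gamma\|\mathbf y\|^2$ for some $\gamma=\gamma(E)>0$. It follows that

$$\|\mathbf X_t-\mathbf X_t^\infty\|=\|\mathbf y+\mathbf b\|\le\left(1+\|E-I\|/\gamma\right)r.$$

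Neither the finite market nor (4.2) has sales at a price above $1+e$. Their normalized revenues therefore differ by at most

$$2Tm(1+e)\left(1+\|E-I\|/\gamma\right)\mathbb Er.$$

Concavity gives $\mathbb E\,\omega(\eta)\le\omega(\mathbb E\eta)$ and $\omega(\lambda s)\le\max\{1,\lambda\}\,\omega(s)$. Together with the bounds on $\mathbb E\eta$ and $\mathbb E\beta$, this proves the theorem. ∎

### Proof of Proposition 1

(a) With $Z$ as in (5.6), we have $J\le\mathbb EZ=\int_0^\infty G$. The points $z_t=(t-1)\zeta_K/T$ give $J\ge\mathbb EZ-\zeta_K/T$, and $\zeta_K\le e$.

By (4.1), $(E\mathbf Y(z))_h=z$ wherever $Y_h'(z)>0$. For symmetric $E$ this yields

$$\mathbb EZ=\int_0^{\zeta_K}z\,\mathbf 1^\top\mathbf Y'(z)\,dz=\int_0^{\zeta_K}\mathbf Y'(z)^\top E\mathbf Y(z)\,dz=\tfrac12\boldsymbol\alpha^\top E\boldsymbol\alpha.$$

(b) Write $\Psi=\Psi(E)$. By Lemma 3, $G(z)\ge1-z/\Psi$, with strict inequality for $z>\zeta_1$. Evaluating $J$ at $z_t=(t-1)\Psi/T$ proves the first two claims.

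For the third, $\zeta_1=\min_h\alpha_h/w_h^{[m]}\le\Psi$. Equality holds exactly when $\mathbf w^{[m]}$ is proportional to $\boldsymbol\alpha$, that is, when the network is regular.

(c) Each term of $J$ is at most $\Gamma_2=\max_zzG(z)$, so $\Gamma_T\le(T-1)\Gamma_2$. Let $y$ attain $\Gamma_2$. Equation (5.4) for two periods gives $G'(y)=-G(y)/y$. Convexity then gives $G(z)\ge G(y)(2-z/y)$. For $z_t=2(t-1)y/T$ we obtain

$$J(\mathbf z)\ge\frac{2y}{T}G(y)\sum_{j=1}^{T-1}\Big(2-\frac{2j}{T}\Big)=\frac{2(T-1)}{T}\Gamma_2\ge\frac2T\Gamma_T.$$

By (5.5), the linear prices $p^*+D(p^*)z_t$ earn at least $\frac2TR^*$.

For tightness, take $m=T-1$, $M>1$ and $\lambda>0$. Let $\alpha_h$ be proportional to $M^{-h}$, and let $E$ be diagonal with $E_{hh}=\lambda/\alpha_h^2$. Then

$$\zeta_h=\lambda/\alpha_h,\qquad G(z)=\sum_h\alpha_h(1-z/\zeta_h)^+.$$

Choosing $p_1=0$ and $z_{h+1}=\zeta_h/2$ gives

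$$R^*\ge\Gamma_T\ge(T-1)(1-1/M)\lambda/4.$$

For equally spaced points $z_t=(t-1)d$,

$$J(\mathbf z)=\lambda\sum_h\psi(d/\zeta_h),\qquad \psi(u)=u\sum_{j=1}^{T-1}(1-ju)^+.$$

We have $\psi(u)=0$ for $u\ge1$ and $\psi(u)\le Tu$. The calculation for regular networks in Section 5 gives $\psi\le\frac{T-1}{2T}$. Among the arguments $d/\zeta_h$ below one, the largest contributes at most $\frac{T-1}{2T}$ to the sum. The others contribute at most $T\sum_{j\ge1}M^{-j}$.

A decreasing linear sequence has the same value of $\mathcal R$ as a constant one. Hence every linear sequence satisfies

$$\mathcal R(\mathbf p)\le1+\lambda\Big(\frac{T-1}{2T}+\frac{T}{M-1}\Big).$$

Divide by the lower bound on $R^*$. As $\lambda\to\infty$ and then $M\to\infty$, the ratio tends to $2/T$. ∎

### Proof of Proposition 2

(a) Normalize $\mathbf 1^\top\mathbf x=1$. Choose $\mu$ strictly between $\max_{h:x_h>0}(E\mathbf x)_h$ and $(E\mathbf x)_j$, and different from every coordinate of $E\mathbf x$. The set $U=\{h:(E\mathbf x)_h<\mu\}$ contains the support of $\mathbf x$ but not $j$.

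Let $\boldsymbol\alpha=(1-\epsilon)\mathbf x+\epsilon\mathbf 1/m$. Choose $p_1$ with $Q=D(p_1)>0$, and put $p_2=p_1+Q\mu$. Let each block $h\in U$ buy $Q\alpha_h$ in period 1, and let every other block buy $\alpha_hD(c_{2,h})$ in period 2.

As $\epsilon\to0$, first-period sales tend to $Q\mathbf x$. For small $\epsilon$, the difference $c_{2,h}-p_1$ is therefore positive on $U$ and negative outside $U$. So (2.1) holds and $\theta_j<p_1$.

(b) Computing the size $\kappa$ of a maximum cut in a cubic graph is NP-hard (Yannakakis 1978). Let $N$ be the adjacency matrix of such a graph on $m$ vertices. Take uniform valuations and

$$\epsilon=\frac1{100m},\qquad \boldsymbol\alpha=\frac{\mathbf 1}{m},\qquad E=\epsilon m\,(N+\epsilon I).$$

Rational eigenvalues of an integer matrix are integers, so $E$ is invertible. The network is regular with $\Psi=\epsilon(3+\epsilon)<2$. Hence Assumption 1 of MMO holds.

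*Upper bound.* Consider any prices and any equilibrium, with revenue $R$. Put $d_h=D(\theta_h)$, and write $x_{1,h}=d_hu_h/m$ with $u_h\in[0,1]$. A block that buys in period $t$ pays $\theta_h+(E\mathbf X_t)_h$. Therefore

$$mR=\sum_h\theta_hd_h+\epsilon\sum_{h,k}(N+\epsilon I)_{hk}\,d_hd_k(1-u_h)u_k. \tag{A.4}$$

Let $\sigma_h=|d_h-\frac12|$. Then $\theta_hd_h\le\frac14-\sigma_h^2$ and $d_hd_k\le\frac14+\sigma_h+\sigma_k$. The sum $\sum_{h,k}N_{hk}(1-u_h)u_k$ is the expected size of a cut that includes each vertex $h$ independently with probability $u_h$. It is thus at most $\kappa$. Consequently

$$mR\le\frac m4+\frac{\epsilon\kappa}4+\sum_h(6\epsilon\sigma_h-\sigma_h^2)+\frac{m\epsilon^2}{4}\le\frac m4+\frac{\epsilon\kappa}{4}+10m\epsilon^2.$$

*Lower bound.* Let $U$ be one side of a maximum cut. Every vertex has at least two neighbors on the opposite side. Set $p_1=\frac12$ and $p_2=\frac12+\frac34\epsilon$. Let half of each block in $U$ buy in period 1, and let every other block buy $\alpha_hD(c_{2,h})$ in period 2.

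The second-period network benefit is at most $\epsilon(1+\epsilon)/2<\frac34\epsilon$ on $U$. Outside $U$ it is $\epsilon$ or $\frac32\epsilon$. These sales therefore form an equilibrium, with $\frac12\le d_h\le\frac12+\epsilon$ for all $h$. By (A.4),

$$mR\ge\frac m4+\frac{\epsilon\kappa}4-m\epsilon^2.$$

Combining the bounds, the supremum $\bar R$ satisfies

$$\kappa-0.04\ \le\ \frac{4m\bar R-m}{\epsilon}\ \le\ \kappa+0.4.$$

An error of $10^{-4}m^{-2}$ in $\bar R$ changes the middle expression by at most $0.04$. Rounding it to the nearest integer therefore recovers $\kappa$.

Finally, $\kappa\ge m$, since every vertex meets at least two cut edges. Formula (1.1) equals $1/(4-\Psi)$ here, and substituting that value for $\bar R$ makes the middle expression less than $0.76m$. Hence $\bar R$ strictly exceeds (1.1). ∎
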